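# A Staircase Scaling Law for Task-Robust Pre-Training of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax pre-training was proposed as a surrogate for the foundation model with the smallest worst-case sample complexity over all mixtures of $T$ upstream tasks. This paper asks what the optimal foundation model is when it may be any string of $S$ bits. We study well-specified, well-conditioned generalized linear models on the $d$-dimensional hypercube. The mixture weights are given, and fine-tuning must return a parameter of the same model. Let $\Delta$, at most a small constant, bound the minimax pre-training loss, and let $b$ bound the KL divergence of each input distribution from uniform. Suppose that $T\ge d^{\Omega(1)}$, that $Tb\ge d$, and that the link is analytic and non-quadratic with bounded higher derivatives, as in logistic regression. For each fixed $k$, if the inputs have bounded moments of order $\max\{4,2k\}$ and $\tilde O(Td^k)\le S\le cTd^{k+1}$, the optimal worst-case excess risk with $n$ downstream samples is
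$$\Theta\Big(\Delta^k\min\Big\{1,\frac{d}{n+S/(Tb)}\Big\}\Big).$$
It is attained by storing the minimax checkpoint, $k$ derivative tensors per task, and a replay buffer. The lower bound holds for every encoding and every fine-tuning algorithm. We also show that allowing predictors outside the model can save a factor $\tilde\Omega(d)$ in size.

## 1 Introduction

A foundation model is trained once and later adapted to tasks that were not specified in advance. Wang, Chen, Xie, Fang and Lin [1] ask that this adaptation succeed on the hardest downstream task, and call the goal *downstream-task robustness*. Their ideal foundation model minimizes the worst-case downstream sample complexity. As a tractable substitute they minimize the largest upstream risk. For downstream losses that are convex combinations of strongly convex upstream losses, they prove a sample bound that is logarithmic in the initial risk, and they note that it may be loose.

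This leaves the ideal itself unknown. Pre-training can pass on much more than one initialization: an expert for each task, curvature matrices, stored examples, or a network that maps mixture weights to parameters. To compare all of these, we let the foundation model be an arbitrary string of $S$ bits and ask how many downstream samples those bits can replace.

We answer this question for generalized linear models with well-conditioned inputs, known mixture weights and polynomial $S$, apart from logarithmic ranges of $S$. The answer is a staircase. Whenever the foundation model becomes large enough to hold one more derivative tensor per task, the optimal error falls by a factor of order $\Delta$, the minimax pre-training loss. Between these sizes, extra bits are worth only as much as the raw examples that they could store.

Our contributions are the following. The lower bounds in (i) and (ii) need $T\ge d^{\Omega(1)}$, and the statements here take $Tb\ge d$.

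(i) We prove matching upper and lower bounds on every fixed step of the staircase, for all $n$ and every non-quadratic link in our class (Theorem 4.2). For logistic regression with constant $\Delta$ and $b=d$, reaching a small, inverse-polynomial or larger, excess risk $\eta$ on all mixtures without samples takes $\Theta(Td^2/\eta)$ bits. This is the size of the training data, whereas the $T$ upstream solutions fit in $\tilde O(Td)$ bits.

(ii) With noiseless labels, we show that the minimax checkpoint alone is optimal up to a constant among all foundation models of up to $\min\{cTd^2,\,Tb(n+d)\}$ bits.

(iii) We show that the requirement to stay inside the model matters. For log loss and any class of $2^D$ predictors with bounded risks and $D\ge T$, $\tilde O(TD/\eta)$ bits suffice if other predictors are allowed. This is tight up to logarithms for some classes when $\eta\gtrsim1/T$ (Theorem 5.1).

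## 2 Setup and Methodology

Let $\Theta$ be the unit ball of $\mathbb R^d$, with $d\ge2$, and let $U$ be the uniform distribution on $\{\pm1\}^d$. A *link* is a real-analytic $\varphi:\mathbb R\to\mathbb R$ with $0<\varphi''\le1$, each of whose derivatives of order at least two is bounded. Logistic regression has $\varphi(s)=\log(1+e^s)$, and least squares has $\varphi(s)=s^2/2$.

Upstream task $t\in[T]$ has inputs $x\sim P_t$ on $\{\pm1\}^d$ and labels $y=\varphi'(\langle\theta_t,x\rangle)$. Its risk is
$$f_t(\theta)=\mathbb E\big[\varphi(\langle\theta,x\rangle)-y\langle\theta,x\rangle\big]-\text{const},$$
normalized so that $\min f_t=f_t(\theta_t)=0$. As in [1], a downstream task is a probability vector $\lambda$, with risk $f_\lambda=\sum_t\lambda_tf_t$. We write $\theta_\lambda$ for its minimizer on $\Theta$, and $\theta_{\max}$ for the minimizer of $\max_tf_t$ on $\Theta$.

Fix integers $r\ge2$ and $p\ge1$. Constants $c,C$ and asymptotic notation depend only on $\varphi,r,p$, except in Theorem 5.1, where they are absolute.

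**Definition 2.1.** Let $b\in[d]$ and $\Delta>0$. The upstream tasks are *admissible* if, for every $t$ and every unit vector $w$:

1. $\frac12\le\mathbb E_{P_t}\langle w,x\rangle^2\le2$ and $\|\langle w,x\rangle\|_{L^{2r}(P_t)}\le4\sqrt r$;
2. $\mathrm{KL}(P_t\|U)\le b$;
3. $\|\theta_t\|\le\frac12$ and $f_t(\theta_{\max})\le\Delta$.

The second condition measures covariate shift, and it is vacuous when $b=d$. Put $\mu=\frac14\min_{|s|\le100r}\varphi''(s)$. We assume throughout that $\Delta\le\Delta_0:=\mu/200$, and we set $\rho=\sqrt{2\Delta/\mu}\le1/10$.

**Lemma 2.2.** Condition 1 implies $\mu I\preceq\nabla^2f_\lambda\preceq2I$ on $\Theta$. For admissible tasks, every $\lambda$ also satisfies $\|\theta_\lambda-\theta_{\max}\|\le\rho$ and $\nabla f_\lambda(\theta_\lambda)=0$.

A *scheme* has two parts, which may share a public random string.

- The pre-trainer knows the upstream tasks exactly and outputs a foundation model in $\{0,1\}^S$.
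- The fine-tuner receives this string, $\lambda$, and $n$ independent samples, and outputs $\hat\theta\in\Theta$.

In [1], one sample determines a loss for every task. Accordingly, a sample here consists of one independent labeled example from each task. Our algorithms use only one of these examples, so all results also hold for samples from the mixture. The quantity of interest is
$$\mathcal E(S,n)=\inf_{\text{schemes}}\ \sup_{\text{admissible tasks}}\ \max_\lambda\ \mathbb E\big[f_\lambda(\hat\theta)-f_\lambda(\theta_\lambda)\big].\tag{1}$$
With $d/0=\infty$, we write
$$\varepsilon=\min\Big\{1,\frac{d}{n+S/(Tb)}\Big\}.\tag{2}$$

## 3 Algorithm

Let $\bar\theta$ be a rounding of $\theta_{\max}$ to within $\rho$, and let $K$ be the ball of radius $2\rho$ around $\bar\theta$. Then $K\subset\Theta$, and $K$ contains every $\theta_\lambda$. Expanding $\varphi'$ to order $k-1$ gives
$$\nabla f_\lambda(\theta)=G_\lambda(\theta)+\mathbb E_{x\sim\sum_t\lambda_tP_t}[R(\theta,x)\,x],\tag{3}$$
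where
$$G_\lambda(\theta)=\sum_t\lambda_t\sum_{j=0}^{k-1}\frac{\nabla^{j+1}f_t(\bar\theta)[(\theta-\bar\theta)^{\otimes j}]}{j!},\qquad R(\theta,x)=\varphi'(\langle\theta,x\rangle)-\sum_{j=0}^{k-1}\frac{\varphi^{(j+1)}(\langle\bar\theta,x\rangle)}{j!}\langle\theta-\bar\theta,x\rangle^j .$$
The algorithm stores the polynomial part and samples the remainder. Both ingredients are familiar: polynomial summaries appear in [2], and Taylor control variates in [3].

**Algorithm 1: Order-$k$ pre-training and fine-tuning**

*Pre-training.*
1. Store $\bar\theta$ and rounded copies of $\nabla^jf_t(\bar\theta)$ for all $j\le k$ and $t\le T$. They define an approximation $\tilde G_\lambda$ of $G_\lambda$.
2. If $m_0=\lfloor cS/(Tb)\rfloor$ exceeds $n$, store $m_0$ encoded inputs from each task.

*Fine-tuning.*

3. From $\bar\theta$, run projected gradient descent on $K$ with $\tilde G_\lambda$ in place of the gradient.
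4. If $m=\max\{n,m_0\}\ge d$, continue for $m$ steps with the stochastic gradient $\tilde G_\lambda(\theta)+R(\theta,x)x$. At each step, draw $t\sim\lambda$ and let $x$ be an unused input of task $t$.

**Theorem 3.1.** Let $1\le k\le r$. If $S\ge CTd^k\log\frac{d}{\Delta\varepsilon}$, then Algorithm 1 achieves $\mathcal E(S,n)\le C\Delta^k\varepsilon$.

**Proposition 3.2.** The checkpoint $\bar\theta$ takes $O(d\log(d/\Delta))$ bits. Projected stochastic gradient descent from $\bar\theta$ has worst-case excess risk at most $C\Delta\min\{1,d/n\}$.

## 4 The Scaling Law

Our main result is that no other use of the $S$ bits does better.

**Theorem 4.1.** Let $1\le k\le r$, and assume that $\varphi$ is not quadratic if $k\ge2$. Let $d\ge C$ and $T\ge d^{1/p}$. If $S\le cTd\min\{d,Tb\}^k$, then for every $n\ge0$,
$$\mathcal E(S,n)\ge c\,\Delta^k\varepsilon .$$
The bound already holds for uniform mixtures of $kp+1$ tasks, with all $\theta_t$ revealed for free.

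**Theorem 4.2.** Let $d\ge C$ and $T\ge d^{1/p}$.

(a) *Staircase.* Suppose that $\varphi$ is not quadratic, $Tb\ge d$ and $1\le k\le r$. If $CTd^k\log\frac d{\Delta\varepsilon}\le S\le cTd^{k+1}$, then
$$\mathcal E(S,n)\asymp\Delta^k\min\Big\{1,\frac d{n+S/(Tb)}\Big\}.$$

(b) *One checkpoint.* Suppose that $Tb\ge d$. If $Cd\log\frac d\Delta\le S\le\min\{cTd^2,Tb(n+d)\}$, then $\mathcal E(S,n)\asymp\Delta\min\{1,d/n\}$, and the minimax checkpoint attains this rate.

(c) *Constant conflict.* Suppose that $\varphi$ is not quadratic and $\Delta=\Delta_0$. If $CTd\log\frac d\varepsilon\le S\le cTd\min\{d,Tb\}^r$, then $\mathcal E(S,n)\asymp\varepsilon$. In particular, for $b=d$ and $Cd^{1-r}\le\eta\le c$, the least $S$ with $\mathcal E(S,0)\le\eta$ is $\Theta(Td^2/\eta)$.

**Remark 4.3.** In the range of (b), the worst-case sample complexity for excess risk $\eta\le c\Delta$ is of order $d\Delta/\eta$. It is linear in the minimax loss. The optimality of $\theta_{\max}$ is only up to constants. By Lemma 2.2, the minimizer of the average risk attains the same order on this well-conditioned class.

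**Remark 4.4.** Least squares is the only link for which the staircase ends. There $R=0$ when $k=2$, so $O(Td^2\log(d/\eta))$ bits give any excess risk $\eta\le\Delta$ without samples. This is the Gram-matrix merging of [4]. Theorem 4.1 with $k=1$ shows that $\Omega(Td^2)$ bits are necessary when $b=d$ and $\eta\le c\Delta$.

**Remark 4.5.** Theorems 3.1 and 4.1 remain true for noisy labels, if the law of $y$ given $x$ is a known function of $\langle\theta_t,x\rangle$ with mean $\varphi'(\langle\theta_t,x\rangle)$. Algorithm 1 ignores downstream labels, and the lower bound reveals every $\theta_t$. Proposition 3.2 does use noiseless labels.

## 5 Explanation

Each upstream task has a solution with only $d$ coordinates, so it may be surprising that $Td^{k+1}$ bits can be needed. The reason is that some tasks can be used to query the others.

We arrange input coordinates in $k$ trees. A *probe task* correlates some parents with their children. Mixing the probes along a root-to-leaf path moves the optimum by about $\sqrt\Delta$ at that leaf. A few probes per tree therefore address up to order $d^k$ tuples of leaves.

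A *storage task* hides one vector for each tuple in the order-$(k+1)$ correlations of its inputs. When it joins the mixture, the $(k+1)$-st derivative of $\varphi$ turns the addressed vector into a gradient, scaled by about $\Delta^{k/2}$. A fine-tuner that knows little about this vector cannot cancel that gradient.

The argument needs the output to be a parameter in $\Theta$. To see this, consider log loss on finite input and label sets. Let $\mathcal H$ be a class of at most $2^D$ positive conditional distributions $h(y|x)$. Write $L_t(h)=\mathbb E_t[-\log h(y|x)]$ and $L_\lambda=\sum_t\lambda_tL_t$. The fine-tuner may now output any conditional distribution.

**Theorem 5.1.** Let $T\ge2$.

(a) Suppose that $L_t(h)\le B$ for all $t$ and all $h\in\mathcal H$, and let $1/\eta$ be a positive integer. There is a foundation model of
$$O\big(\eta^{-1}T(B+\log T)(D+T\log(2/\eta))\big)$$
bits that yields, for every $\lambda$ and without samples, a predictor with risk at most $\min_{\mathcal H}L_\lambda+(1+B)\eta$.

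(b) Let $T$ be even, $D\ge4\log_2T$ and $n+S/T\le TD/64$. There is a class of at most $2^D$ predictors, with $B\le\log4$, on which every scheme has worst-case expected excess risk at least $c\min\{1,D/(n+S/T)\}$.

Apply (a) to logistic regression with Bernoulli labels, taking $\mathcal H$ to be a $\sqrt\eta$-net of $\Theta$. Then $B=O(1)$ and $D=O(d\log(2/\eta))$. For $d^{1/p}\le T\le d$, unrestricted predictors need only $\tilde O(Td/\eta)$ bits. In the range of Theorem 4.2(c), fine-tuning within the model needs $\Theta(Td^2/\eta)$.

## 6 Conclusion

For generalized linear models in the regimes above, a minimax checkpoint, its derivative tensors and a replay buffer form an optimal foundation model for worst-case adaptation. The minimax loss sets the height of each step, and the covariate shift sets the price of a sample in bits. It remains open to find the law within the logarithmic transitions, and to find analogues for neural networks.

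---

# Supplementary Materials

## A Related Work

**Pre-training and model size.** The mixture model and the minimax checkpoint come from [1], which proves an upper bound for a single initialization. Fukuchi et al. [5] give sufficient conditions under which larger pre-trained models reduce downstream sample complexity. Our result is a two-sided bound over all encodings of a given size.

**Summaries of past data.** Polynomial summaries [2], Taylor control variates [3], Gram matrices [4], and checkpoints combined with stored inputs [6] are established methods. Algorithm 1 combines these ideas. What is new is the proof that the combination is optimal.

**Memory lower bounds.** For logistic regression, [7] rules out small streaming summaries on unrestricted data. Dexter et al. [8] prove that approximating the loss at all parameters to relative error $\eta$ takes $\tilde\Omega(d/\eta^2)$ bits. Their proof builds on [9], whose idea of reading stored information through high-degree Fourier coefficients of a non-polynomial function we also use. Chen et al. [10] bound the memory needed for continual classification, and Xu [11] gives nearly tight bounds for protective updates in least squares. Jenkinson Alvarez [12] shows that finitely many derivatives do not determine exact future optima in scalar logistic regression. In our problem the only queries are mixture weights, the risks are well conditioned, only an approximate minimizer is required, and fresh samples are available.

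**Combining predictors.** Input-dependent combinations of source predictors can serve all mixtures [13, 14]. Theorem 5.1(a) competes with the best member of an arbitrary class on each mixture, even when the labels conflict. Its proof follows the potential method of multicalibration and omniprediction [15, 16].

## B Proofs

We use four standard facts. Information is measured in nats.

**(F1)** A polynomial $G$ of degree at most $k$ in independent uniform signs satisfies $\|G\|_{L^{2r}}\le(2r)^{k/2}\|G\|_{L^2}$ [17, Chapter 9].

**(F2)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ls$ with probability at most $e^{-s^2/2}$ [18, Chapter 5].

**(F3)** If $\nu$ is standard Gaussian or uniform on a sign cube, then $\|\mathbb E_\pi V\|^2\le2\,\mathrm{KL}(\pi\|\nu)$ for every distribution $\pi$. This is the Donsker–Varadhan inequality applied to a linear function.

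**(F4)** An encoder who knows $P$, and shares with the decoder an i.i.d. sequence from $U$, can communicate an exact sample from $P$ by a prefix-free code of expected length $O(1+\mathrm{KL}(P\|U))$ [19, rejection sampling lemma].

### B.1 Proof of Lemma 2.2

For a unit vector $w$, we have $w^\top\nabla^2f_t(\theta)w=\mathbb E[\varphi''(\langle\theta,x\rangle)\langle w,x\rangle^2]\le2$. The event $|\langle\theta,x\rangle|>100r$ has probability at most $2/(100r)^2$, and $\mathbb E\langle w,x\rangle^4\le256r^2$. By Cauchy–Schwarz, this event contributes less than $1/4$ to $\mathbb E\langle w,x\rangle^2$. Its complement therefore contributes at least $1/4$, which gives the lower bound $\mu$. Both bounds pass to mixtures.

Strong convexity gives $\frac\mu2\|\theta_{\max}-\theta_\lambda\|^2\le f_\lambda(\theta_{\max})-f_\lambda(\theta_\lambda)\le\Delta$. Applying this at a vertex shows $\|\theta_{\max}\|\le0.6$. Hence $\|\theta_\lambda\|\le0.7$, so $\theta_\lambda$ is interior and stationary. ∎

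### B.2 Analysis of Algorithm 1

By Lemma 2.2, the excess risk of $\theta\in\Theta$ is at most $\|\theta-\theta_\lambda\|^2$.

Consider projected descent on $K$ with a gradient oracle whose bias has norm at most $\zeta$ and whose variance is at most $\varsigma^2$. Let $a_i$ be the expected squared distance of the $i$-th iterate from $\theta_\lambda$. An exact gradient step of size $\alpha\le1/2$ contracts this distance by $1-\alpha\mu$. By convexity, $((1-\alpha\mu)s+\alpha\zeta)^2\le(1-\alpha\mu)s^2+\alpha\zeta^2/\mu$. Hence
$$a_{i+1}-\zeta^2/\mu^2\le(1-\alpha_i\mu)(a_i-\zeta^2/\mu^2)+\alpha_i^2\varsigma^2.\tag{4}$$
Take $\alpha_i=2/(\mu(i+i_0))$ with $i_0=4/\mu$. Since $(1-2/j)/j+1/j^2\le1/(j+1)$, induction gives
$$a_m\le\frac{\zeta^2}{\mu^2}+\frac{\max\{i_0a_0,\,4\varsigma^2/\mu^2\}}{m+i_0}.\tag{5}$$

#### B.2.1 Proof of Theorem 3.1

All tensor entries are bounded by a constant. Round each to within $(\Delta^k\varepsilon/d^k)^{1/2}$. Together with $\bar\theta$, this takes $O(Td^k\log\frac d{\Delta\varepsilon})$ bits, which is at most $S/2-1$. It ensures $\|\tilde G_\lambda-G_\lambda\|^2\le C\Delta^k\varepsilon$ on $K$.

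Taylor's theorem gives $|R(\theta,x)|\le C|\langle\theta-\bar\theta,x\rangle|^k$. Since $k\le r$, Condition 1 gives $\mathbb ER^2\le C\Delta^k$ on $K$. Consequently,
$$\|\mathbb E[Rx]\|^2\le2\,\mathbb ER^2\le C\Delta^k,\qquad\mathbb E\|Rx\|^2=d\,\mathbb ER^2\le Cd\Delta^k.$$

In Step 3 we thus have $\varsigma=0$ and $\zeta^2\le C\Delta^k$. By (4), $O(\log(1/\Delta))$ steps of size $1/2$ reach squared distance $C\Delta^k$.

In Step 4 we have $\zeta^2\le C\Delta^k\varepsilon$ and $\varsigma^2\le Cd\Delta^k$. By (5), the final error is at most $C\Delta^k(\varepsilon+\min\{1,d/m\})$, which is at most $C\Delta^k\varepsilon$. The same bound holds when $m<d$ and Step 4 is skipped.

It remains to fit the buffer into $S/2$ bits. Encode each input independently by (F4), or by its $d$ raw bits if that is shorter, with one flag bit. Each length is at most $d+1$ and has mean $O(b)$, so its variance is $O(bd)$. For a small constant in $m_0$, the total length has mean at most $S/4$ and variance $O(Sd)$. By Chebyshev's inequality, it exceeds $S/2$ with probability at most $\min\{1,Cd/S\}$.

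The buffer is used only if $n<S/(Tb)$, and then $\varepsilon\ge\min\{1,d/(2S)\}$. So overflow has probability $O(\varepsilon)$. On overflow the pre-trainer sets a flag and the fine-tuner stops after Step 3. This adds at most $C\Delta^k\varepsilon$ to the expected error. ∎

#### B.2.2 Proof of Proposition 3.2

Draw $t\sim\lambda$ and use the unbiased gradient $(\varphi'(\langle\theta,x\rangle)-y)x$ of a fresh example from task $t$. On $K$, its second moment is at most $2d\max_t\|\theta-\theta_t\|^2\le32d\rho^2$. Apply (5) with $\zeta=0$ and $a_0\le4\rho^2$. If $n<d$, output $\bar\theta$. ∎

### B.3 Proof of Theorem 4.1

The proof has four parts. We construct the tasks, check admissibility, show that mixtures expose hidden vectors, and bound what a scheme can know about those vectors.

#### B.3.1 Construction

Choose $\beta\in[-\frac14,\frac14]$ with $\varphi^{(k+1)}(\beta)\ne0$. For $k=1$, any $\beta$ works. For $k\ge2$, the absence of such a $\beta$ would make $\varphi$ a polynomial by analyticity, and hence quadratic because $\varphi''$ is bounded.

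Let $C_0=512/\mu$. For small constants $\tau_0,c_1>0$ fixed below, set
$$q=\Big\lceil\big(C_0(1+\tfrac S{Td})\big)^{1/(kp)}\Big\rceil,\quad M=q^{kp},\quad\tau=\tau_0\sqrt\Delta,\quad\sigma^2=\frac{c_1\varepsilon}d,\quad\delta^2=M\sigma^2.$$
Then $C_0(1+\frac S{Td})\le M\le C(1+\frac S{Td})$. Since $\varepsilon\le\min\{1,dTb/S\}$, we get
$$\varepsilon M\le Cb,\qquad\delta^2\le Cc_1b/d\le Cc_1.\tag{6}$$
Because $\min\{d,Tb\}\ge d^{1/p}$ is large, the hypothesis on $S$ ensures
$$q^p\le(8kp)^{-p}\min\{d,Tb\}.$$
In particular, $kpq\le T/8$.

*Coordinates.* Take $k$ complete $q$-ary trees of depth $p$. They have at most $2kq^p\le\min\{d,Tb\}/4$ nodes in total. Write $x=(u,v)$, where $u$ has one coordinate per node and one extra coordinate $u_0$. The remaining block $v$ has $d'\ge d/2$ coordinates. Let $e_0$ be the basis vector of $u_0$.

An *address* $A$ is a choice of one leaf from each tree, so there are $M$ addresses. Put $\chi_A(u)=\prod_{i\in A}u_i$.

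*Probe tasks.* Group the edges by tree, by depth, and by the index in $[q]$ of the child. Each group is a matching. Split each group into as few pieces of at most $b$ edges as possible. There are at most $kpq+2kq^p/b\le T/2$ pieces.

Each piece defines one task. The endpoints of each of its edges are uniform signs with correlation $1/2$. These pairs, and all remaining coordinates, are mutually independent, and the remaining coordinates are uniform. The task's parameter is $\beta e_0+\tau e_{\rm root}$, where the root is that of its tree.

*Storage tasks.* The other $T'\ge T/2$ tasks have parameter $\beta e_0$. Each is specified by a matrix $V\in\mathbb R^{M\times d'}$. Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$, and define
$$G_j(u)=\sigma\sum_AV_{Aj}\chi_A(u),\qquad h_j(u)=\mathbf 1\{u_0=1\}\operatorname{clip}(G_j(u)).$$
Draw $u$ uniformly. Given $u$, draw the signs $v_j$ independently with means $h_j(u)$.

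#### B.3.2 Admissibility

Norms of functions of $u$ refer to the uniform distribution. Call $V$ *good* if:

- (G1) $\frac12Md'\le\|V\|_F^2\le\frac32Md'$;
- (G2) $\sum_j\|G_j-\operatorname{clip}G_j\|_{L^2}^2\le6\delta^4d'$;
- (G3) $\|\sum_jw_j\operatorname{clip}G_j\|_{L^{2r}}\le\frac14$ for all unit $w\in\mathbb R^{d'}$.

**Lemma B.1.** If $c_1$ is small enough, a standard Gaussian matrix is good with probability at least $1/2$.

*Proof.* By Chebyshev's inequality, (G1) fails with probability at most $8/(Md')\le1/4$.

For fixed $u$, the $G_j(u)$ are independent $N(0,\delta^2)$ variables. Since $|s-\operatorname{clip}s|\le s^2/2$, the sum in (G2) has mean at most $\frac34\delta^4d'$. Thus (G2) fails with probability at most $1/8$.

Let $\Phi_w(V)$ be the norm in (G3). For fixed $u$, the variables $\operatorname{clip}G_j(u)$ are independent and symmetric, and they are dominated by $|G_j(u)|$. Expanding the $2r$-th power therefore gives $\mathbb E\Phi_w\le\sqrt{2r}\,\delta$. Clipping is $1$-Lipschitz, so (F1) gives
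$$|\Phi_w(V)-\Phi_w(V')|\le(2r)^{k/2}\sigma\sum_j|w_j|\,\|V_{\cdot j}-V'_{\cdot j}\|\le(2r)^{k/2}\sigma\|V-V'\|_F.$$
Apply (F2) with $s=3\sqrt{d'}$ on a $\frac12$-net of the sphere with at most $5^{d'}$ points. Since $\Phi_w$ is a seminorm in $w$, with probability at least $7/8$,
$$\sup_w\Phi_w\le2\big(\sqrt{2r}\,\delta+3(2r)^{k/2}\sigma\sqrt{d'}\big)\le C\sqrt{c_1}\le\tfrac14.\qquad∎$$

Draw the matrices $V_t$ of the storage tasks independently, each standard Gaussian conditioned on being good. Every outcome is admissible, as we now check.

*Probes.* The covariance has eigenvalues in $[\frac12,\frac32]$. The coordinates split into two sets, each consisting of independent signs. So (F1) bounds the $L^{2r}$ norm of $\langle w,x\rangle$ by $2\sqrt r$. Each edge contributes at most $1/4$ to the KL divergence, which is therefore at most $b$.

*Storage tasks.* For a unit vector $w=(w_u,w_v)$,
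$$\mathbb E\langle w,x\rangle^2=\mathbb E\big(\langle w_u,u\rangle+\langle w_v,h\rangle\big)^2+\sum_jw_{v,j}^2\,\mathbb E(1-h_j^2).$$
By (G3) and $|h_j|\le\frac12$, this is at least $\|w_u\|^2-\frac12\|w_u\|\|w_v\|+\frac34\|w_v\|^2\ge\frac12$. It is at most $(\|w_u\|+\frac14\|w_v\|)^2+\|w_v\|^2\le2$.

Next, write $\langle w,x\rangle=\langle w_u,u\rangle+\langle w_v,v-h\rangle+\langle w_v,h\rangle$. Apply (F1) to the first term, symmetrization and (F1) to the second, and (G3) to the third. The $L^{2r}$ norm is at most
$$\sqrt{2r}\,(\|w_u\|+2\|w_v\|)+\tfrac14\le4\sqrt r.$$

Put $Q=\sigma^2Md'=\delta^2d'$. Bounding KL divergence by $\chi^2$ divergence coordinate by coordinate, and using (G1) and (6), gives for small $c_1$
$$\mathrm{KL}(P_t\|U)\le\sum_j\mathbb Eh_j^2\le\sigma^2\|V_t\|_F^2\le\tfrac32Q\le b.\tag{7}$$

Finally, for $\tau_0\le1/4$, all parameters have norm at most $1/2$. By smoothness, all risks at $\beta e_0$ are at most $\tau^2\le\Delta$.

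#### B.3.3 Reading a hidden vector

For storage task $t$, let $H_t$ be the $M\times d'$ matrix with entries $\mathbb E_u[\operatorname{clip}(G_j)\chi_A]$. Let $H_{t,A}$ be its row indexed by $A$. By (G3), $\|H_{t,A}\|\le1/4$. By Bessel's inequality and (G2),
$$\|H_t-\sigma V_t\|_F^2\le6\delta^2Q.\tag{8}$$

The $k$ paths leading to the leaves of $A$ have $kp$ edges, which belong to $kp$ distinct probes. Let $\lambda(t,A)$ be the uniform mixture of these probes and task $t$. It has $N=kp+1$ components.

**Lemma B.2.** If $\tau_0$ is small enough, there are points $\theta^A$ with $\|\theta^A\|\le1/2$ and a number $\gamma$ with $c\tau^k\le|\gamma|\le1$, none depending on the matrices $V_t$, such that for all $t$ and $A$,
$$\nabla f_{\lambda(t,A)}(\theta^A)=(0,\ \gamma H_{t,A}).$$

*Proof.* Let $J$ consist of $u_0$ and the nodes on the $k$ paths. Each selected probe has one edge inside $J$, and its other edges do not meet $J$. So under each selected probe, the coordinates outside $J$ are centered and independent of $x_J$. The same is true of the remaining $u$-coordinates under task $t$.

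The restriction of $f_{\lambda(t,A)}$ to $\mathbb R^J$ depends only on the laws of $x_J$. Up to relabeling, it is determined by $\varphi,\beta,k,p,\tau$.

Let $\Sigma_s$ be the covariance of $x_J$ under component $s$. Write that component's parameter as $\beta e_0+\tau o_s$, where $o_s$ is a root vector or zero. At $\tau=0$, the restricted risk is stationary at $\beta e_0$. Its Hessian there is $\kappa N^{-1}\sum_s\Sigma_s\succ0$, where $\kappa=\mathbb E\varphi''(\beta u_0)$. The implicit function theorem gives a stationary point
$$\theta^A=\beta e_0+\tau\xi+O(\tau^2)\in\mathbb R^J,\qquad\Big(\sum_s\Sigma_s\Big)\xi=\sum_s\Sigma_so_s.$$

Number the nodes of any one path $0,\dots,p$ from the root. With $\xi_{-1}=\xi_{p+1}=0$, the equations on this path are
$$N\xi_i+\tfrac12(\xi_{i-1}+\xi_{i+1})=p\,\mathbf 1\{i=0\}+\tfrac12\mathbf 1\{i=1\},\qquad0\le i\le p.$$
Suppose that $\xi_p=0$. The equations with $i\ge2$ force $\xi_1=\dots=\xi_p=0$. The equation with $i=1$ then gives $\xi_0=1$, and the equation with $i=0$ gives $N=p$. This is false, so $\xi_p\ne0$. Its value is the same on all $k$ paths.

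At $\theta^A$, the gradient vanishes on $J$ by stationarity. It vanishes on the other $u$-coordinates by independence. Only task $t$ contributes to the $v$-block.

Negating all leaves of one tree negates $\operatorname{clip}G_j$. Hence every set in the Fourier support of $\operatorname{clip}G_j$ consists of leaves and contains an odd number from each tree. The only such subset of $J$ is $A$. Therefore
$$\mathbb E[v\mid u_J]=\mathbf 1\{u_0=1\}\,\chi_A(u)\,H_{t,A}.$$
The label $\varphi'(\beta u_0)$ is independent of $\chi_A$. So the $v$-block of the gradient is $\gamma H_{t,A}$, where
$$\gamma=\tfrac1N\,\mathbb E\big[\varphi'(\langle\theta^A,u\rangle)\,\mathbf 1\{u_0=1\}\,\chi_A(u)\big].$$

On $\{u_0=1\}$, expand $\varphi'$ around $\beta$ in powers of $\langle\theta^A-\beta e_0,u\rangle$. Powers below $k$ are orthogonal to $\chi_A$. The $k$-th power has $\chi_A$-coefficient $k!\prod_{i\in A}\theta^A_i$. Thus
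$$\gamma=\frac{\varphi^{(k+1)}(\beta)}{2N}(\xi_p\tau)^k+O(\tau^{k+1}),$$
which proves the lemma for small $\tau_0$. ∎

#### B.3.4 What the scheme can know

Fix a scheme. Let $Z$ consist of the public string, the fine-tuner's private randomness, the foundation model and the $n$ samples. The law of $Z$ does not depend on the downstream task. Write $\mathbf V=(V_t)_t$.

The foundation model carries at most $S$ nats. Probe examples are independent of $\mathbf V$, and labels carry no information beyond the inputs. By (7) and $n\sigma^2\le c_1$,
$$I(\mathbf V;Z)\le S+\tfrac32nT'Q\le S+\tfrac32c_1T'Md'.$$
By Lemma B.1, the law of $\mathbf V$ has KL divergence at most $T'$ from the standard Gaussian. Hence
$$\sum_t\mathbb E\big\|\mathbb E[V_t|Z]\big\|_F^2\overset{(A)}\le2\big(I(\mathbf V;Z)+T'\big)\overset{(B)}\le\Big(\frac8{C_0}+3c_1\Big)T'Md'.$$
Inequality (A) is (F3) applied to the posterior. Inequality (B) uses $S+T'\le TdM/C_0\le4T'd'M/C_0$.

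Combine this with (8), (G1) and (6). For small $c_1$,
$$\frac1{T'}\sum_t\mathbb E\big\|\mathbb E[H_t|Z]\big\|_F^2\le\Big(\frac{16}{C_0}+6c_1+12\delta^2\Big)Q\le\frac{\mu Q}{16},\tag{9}$$
$$\|H_t\|_F^2\ge\big(2^{-1/2}-\sqrt6\,\delta\big)^2Q\ge\frac Q4.\tag{10}$$

Now fix $(t,A)$, and write $f=f_{\lambda(t,A)}$ and $g=\nabla f(\theta^A)$. The point $\theta^A-g/2$ lies in $\Theta$, so smoothness gives $\min_\Theta f\le f(\theta^A)-\|g\|^2/4$. By strong convexity, the output satisfies
$$f(\hat\theta)-\min_\Theta f\ge\frac{\|g\|^2}4+\langle g,\hat\theta-\theta^A\rangle+\frac\mu2\|\hat\theta-\theta^A\|^2.$$
For fixed $(t,A)$, the vector $\hat\theta-\theta^A$ is a function of $Z$. Condition on $Z$ and minimize over this vector to obtain
$$\mathbb E\big[f(\hat\theta)-\min_\Theta f\big]\ge\frac{\mathbb E\|g\|^2}4-\frac{\mathbb E\|\mathbb E[g|Z]\|^2}{2\mu}.$$

Average over all $T'M$ pairs $(t,A)$. By Lemma B.2, (9) and (10), the average expected excess risk is at least
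$$\frac{\gamma^2}M\Big(\frac Q{16}-\frac Q{32}\Big)=\frac{\gamma^2\sigma^2d'}{32}\ge\frac{c_1\gamma^2\varepsilon}{64}\ge c\,\Delta^k\varepsilon.$$
Some admissible family and some mixture attain this average. The parameters $\theta_t$ were deterministic throughout, so revealing them changes nothing. ∎

### B.4 Proof of Theorem 4.2

Part (a) combines Theorems 3.1 and 4.1 with the same $k$.

For (b), the condition $S\le Tb(n+d)$ gives $\varepsilon\ge\frac13\min\{1,d/n\}$. Apply Proposition 3.2, and Theorem 4.1 with $k=1$.

For (c), apply Theorem 3.1 with $k=1$ and Theorem 4.1 with $k=r$, noting that $\Delta_0$ is a constant. When $b=d$ and $n=0$, we have $\varepsilon=\min\{1,Td^2/S\}$. The condition $\eta\ge Cd^{1-r}$ keeps $S\lesssim Td^2/\eta$ within the range of the lower bound. ∎

### B.5 Proof of Theorem 5.1

**(a)** Let $\Gamma$ be the set of nonzero $w\in[0,1]^T$ whose entries are multiples of $\eta/T$ and sum to at most $1+\eta$. Then $|\Gamma|\le(e(2+1/\eta))^T$. Write $L_w=\sum_tw_tL_t$.

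We maintain a positive distribution $\pi(t,y|x)$ over the task index and the label. It defines the predictors
$$\pi_w(y|x)=\frac{\sum_tw_t\,\pi(t,y|x)}{\sum_{t,y'}w_t\,\pi(t,y'|x)}.$$
Start from $\pi=h_0(y|x)/T$ for any $h_0\in\mathcal H$. While some $w\in\Gamma$ and $h\in\mathcal H$ satisfy $L_w(\pi_w)>L_w(h)+\eta$, update
$$\pi(t,y|x)\leftarrow\pi(t,y|x)\Big(1-w_t+w_t\frac{h(y|x)}{\pi_w(y|x)}\Big).$$
Summing over $t$ and $y$ shows that the result is again a distribution, and it remains positive.

The potential $\sum_t\mathbb E_t[-\log\pi(t,y|x)]$ is nonnegative and starts at no more than $T(B+\log T)$. By concavity of the logarithm, each update lowers it by at least $L_w(\pi_w)-L_w(h)>\eta$. So there are at most $T(B+\log T)/\eta$ updates. The foundation model is $h_0$ together with the list of pairs $(w,h)$.

Given $\lambda$, round it up coordinatewise to $w\in\Gamma$ and output $\pi_w$. Losses are nonnegative, so every $h\in\mathcal H$ satisfies
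$$L_\lambda(\pi_w)\le L_w(\pi_w)\le L_w(h)+\eta\le L_\lambda(h)+(1+B)\eta.$$

**(b)** Put $D'=\lfloor D/2\rfloor$ and $m=\max\{1,\lceil8(n+S/T)/D'\rceil\}$. The hypotheses give $m\le T/2$. Identify the tasks with the vertices of a simple $m$-regular bipartite graph. Give each edge $e$ an independent uniform vector $V_e\in\{\pm1\}^{D'}$.

A task draws a uniform incident edge $e$ and a uniform $j\in[D']$. A left task emits $x=(e,j,V_{ej})$ with a Bernoulli$(3/4)$ label. A right task emits $x=(e,j,-V_{ej})$ with a Bernoulli$(1/4)$ label.

For an edge $e$ and $v\in\{\pm1\}^{D'}$, let $h_{e,v}$ predict label $1$ with the following probabilities:

- $\frac12+\frac14sv_j$ at the input $(e,j,s)$;
- $3/4$ on the other edges at the left endpoint of $e$;
- $1/4$ elsewhere.

There are at most $T^22^{D'}\le2^D$ such predictors.

On the equal mixture of the endpoints of $e$, the predictor $h_{e,V_e}$ is Bayes optimal, and edge $e$ has mass $1/m$. Let $Z$ be the fine-tuner's view, as before. By Pinsker's inequality, the expected excess risk on this mixture is at least
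$$\frac1{8mD'}\sum_j\mathbb E\operatorname{Var}(V_{ej}|Z).$$
Each example reveals at most one sign. By (F3),
$$\sum_{e,j}\mathbb E\big(\mathbb E[V_{ej}|Z]\big)^2\le2(S+nT)\le mTD'/4.$$
This is half of the total number $mTD'/2$ of signs. Averaging over $e$ gives excess risk at least $1/(16m)$, which proves the claim. ∎

## C Limitation

The constants depend on the link and on $r$ and $p$, and we have not optimized them. The bounds on consecutive steps leave a logarithmic range of $S$ between them, and the full staircase requires $Tb\ge d$. The upper bounds assume known mixture weights and exact knowledge of the upstream tasks during pre-training. The lower bounds continue to hold without these advantages. For $b<d$, the buffer uses public randomness and we do not claim that it can be encoded efficiently. For $b=d$, raw inputs suffice. Theorem 5.1(a) is a statement about size and does not provide an efficient search for its updates.
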